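# Worst-Case Mean Squared Error of Conditional Gamma-Minimax Estimation in the Normal Model With Covariances Known up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

***Abstract*—A $K$-dimensional normal parameter is observed through $N$ linear measurements in normal noise. The prior and noise covariance matrices are known up to a fixed factor $\kappa>1$ in the Löwner order, and the conditional Gamma-minimax estimator minimizes the largest posterior quadratic risk. We determine, up to constants depending on $\kappa$, the largest factor by which its mean squared error can exceed the Bayes risk. The factor is bounded if $K=1$, or if the noise covariance is known and the prior covariance fills a Löwner interval. For $K\ge2$, its worst-case order is $\min\{\sqrt{KN},N^{2/3}\}$, and this is already attained when the prior and noise covariances each fill a Löwner interval. For known noise and an arbitrary class of priors, the worst-case order is $K^{2/3}$. For known noise we also consider rules whose largest posterior risk is within a factor $L$ of the minimum. Such rules can be guaranteed a dimension-free mean squared error ratio if and only if $L\ge4$. We find the exact worst-case order for $L<4/3$ and show that it drops for $L>4/3$.**

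***Index Terms*—Chebyshev center, dynamic inconsistency, gamma-minimax, mean squared error, normal model, robust Bayesian analysis, Yao–Yao partition.**

## I. Introduction

Let $\theta\in\mathbb R^K$ be observed through
$$y=C\theta+n,\qquad \theta\sim\mathcal N(0,R),\quad n\sim\mathcal N(0,V),\tag{1}$$
where $C\in\mathbb R^{N\times K}$ is known and $\theta,n$ are independent. Given the pair $\pi=(R,V)$, the posterior is normal with covariance and mean
$$\Sigma_\pi=(R^{-1}+C^TV^{-1}C)^{-1},\qquad \mu_\pi=\Sigma_\pi C^TV^{-1}y .$$

Suppose that $\pi$ is only known to lie in a nonempty compact set $\Gamma$ of pairs of positive definite matrices. Throughout, $\kappa>1$ is fixed and $\Gamma$ is a *$\kappa$-class*, meaning that
$$R\preceq\kappa R',\quad V\preceq\kappa V'\qquad\text{for all }(R,V),(R',V')\in\Gamma.\tag{2}$$
We say that the noise is *known* if all members share the same $V$.

The conditional $\Gamma$-minimax principle [3], [15] judges an action $a$, after $y$ has been seen, by its largest posterior risk
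$$g(a)=\max_{\pi\in\Gamma}\big\{\|a-\mu_\pi\|^2+\operatorname{tr}\Sigma_\pi\big\}.\tag{3}$$
Write $g^*$ for the minimum of $g$ and $\hat\theta^*=\hat\theta^*(y)$ for the minimizer.

Since (3) involves no averaging over the data, it does not say how accurate $\hat\theta^*$ is in repeated use. We measure this by the *inflation* of the mean squared error (MSE),
$$\mathcal I(\hat\theta)=\sup_{\pi\in\Gamma}\frac{\mathsf E_\pi\|\hat\theta-\theta\|^2}{\operatorname{tr}\Sigma_\pi}\ \ge 1 .$$
The denominator is the MSE of a statistician who knows $\pi$.

Earlier studies of this estimator concern known noise and a full Löwner interval $R_{\min}\preceq R\preceq R_{\max}$. For that class, Leamer [7] showed that the posterior means fill an ellipsoid. DasGupta and Studden [5] found $\hat\theta^*$ when the ellipsoid is a ball and examined its frequentist behavior. Pham, Bui, and Venkatesh [13], whose paper is our starting point, treated general bounds. They asked both how to compute $\hat\theta^*$ and how it performs in MSE, and their simulations for $K=2,3$ found it competitive with estimators designed for MSE.

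Conditional $\Gamma$-minimax rules are known to differ in general from the classical, unconditional ones [2]. Grünwald and Halpern [6] study when the two agree, Aradillas Fernández *et al.* [1] compute both in treatment choice problems, and Lim and Park [10] axiomatize criteria that avoid the conflict. We know of no earlier result giving the size of the conflict in (1) as a function of the dimensions.

This paper answers the MSE question in the worst case over all $\kappa$-classes, with two main contributions.

The first is that, for $K\ge2$, the largest inflation of $\hat\theta^*$ has exact order
$$\Psi(K,N)=\min\{\sqrt{KN},\,N^{2/3}\}$$
(Theorems 2 and 3). For the class in [13] the inflation is bounded in every dimension (Theorem 1), in line with the simulations there. Once the noise covariance also ranges over an interval, however, the full order $\Psi$ can occur, however close $\kappa$ is to 1.

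The second concerns compromise rules, for known noise. Every posterior mean $\mu_\pi$ has bounded inflation and satisfies $g(\mu_\pi)\le4g^*$. We prove that for each $L<4$ there are classes on which every rule with $g(\hat\theta)\le Lg^*$ has inflation growing polynomially in $K$. We also obtain the exact worst-case order for $L<4/3$ (Theorem 4).

The main upper bounds rest on the partition theorem of Yao and Yao [16], in Lehec's form [8], and on an inequality of Maurey [12]. Lehec used these partitions earlier to prove functional Santaló inequalities [9].

Section II treats the exact solution, Section III treats approximate solutions, and Section IV concludes. The proofs are in the Appendices.

*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, $\preceq$ is the Löwner order, and $t_+=\max\{t,0\}$. Constants implied by $\lesssim$, $\gtrsim$, and $\asymp$ depend only on $\kappa$ unless stated otherwise. We put $\omega=(\kappa-\kappa^{-1})^2/4$ and fix $\delta\in(0,1/4]$ with $(1+\delta)/(1-\delta)\le\kappa$.

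## II. MSE Performance of the Γ-Minimax Solution

### A. Cases With Bounded Inflation

Every rule satisfies
$$\mathsf E_\pi\|\hat\theta-\theta\|^2=\operatorname{tr}\Sigma_\pi+\mathsf E_\pi\|\hat\theta-\mu_\pi\|^2.\tag{4}$$
The next lemma collects standard facts. Part 2 adapts the factor-two bound for interpolatory algorithms [14], and part 3 contains a matrix Kantorovich inequality [11].

*Lemma 1:* For all $\pi,\pi'\in\Gamma$ and $a\in\mathbb R^K$:

1. $g(a)\ge g^*+\|a-\hat\theta^*\|^2$;
2. $g(\mu_\pi)\le4g^*$;
3. $\Sigma_{\pi'}\preceq\kappa\Sigma_\pi$ and $\operatorname{Cov}_\pi(\mu_{\pi'}-\mu_\pi)\preceq\omega\Sigma_\pi$. In particular, $\mathcal I(\mu_{\pi'})\le1+\omega$.

See Appendix A. Thus using any one wrong member of $\Gamma$ costs only a constant factor. In two situations the nonlinear rule $\hat\theta^*$ shares this property.

*Theorem 1:*

1. If $K=1$, then $\mathcal I(\hat\theta^*)\le1+\omega$ for every $\kappa$-class.
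2. If the $\kappa$-class has known noise and $R$ ranges over a full Löwner interval, then for all $K$ and $N$,
$$\mathcal I(\hat\theta^*)\le1+\Big(\sqrt\omega+\tfrac12\sqrt{\kappa-1}\Big)^2 .$$

See Appendix B. The first part uses the order of the real line, and the second uses the central symmetry of Leamer's ellipsoid.

### B. The General Case

*1) Variation of the Conditional Mean:* Apart from the trace term, $\hat\theta^*$ is the center of the smallest ball containing the posterior means. This set can be of order $\sqrt N$ posterior standard deviations wide, and its center is unstable. For example, the four points
$$(\pm(\rho+1),\sqrt\rho),\qquad(\pm(\rho-1),-\sqrt\rho)$$
are within distance 1 of a set symmetric about the origin, but their center is $(0,\sqrt\rho)$. We need to know how far from symmetric the set of posterior means can be for typical data.

Let $\mathcal A$ be a compact set of $K\times N$ matrices with $AA^T\preceq B$ for all $A\in\mathcal A$. Let $b_1\ge\dots\ge b_K>0$ be the eigenvalues of $B$, and put $b_{K+1}=0$. For $z\sim\mathcal N(0,I_N)$, define
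$$\mathcal M(z)=\{Az:A\in\mathcal A\},\qquad \rho=\max_{x\in\mathcal M(z)}\|x\|,\qquad r=\min_a\max_{x\in\mathcal M(z)}\|x-a\| .$$

*Lemma 2:* Let $P$ be an orthogonal projection of rank $k\ge1$. There is a function $X=X(z)\ge0$ with $\mathsf EX^2\le25b_1k$ such that, for all $z$ and $a$, some $x\in\mathcal M(z)$ satisfies
$$\|x\|\ge\rho-X,\qquad \|P(x-a)\|\ge\|Px\|-X.\tag{5}$$
If $P$ projects onto the first $k$ eigenvectors of $B$, then
$$\rho^2-r^2\le4X\rho+b_{k+1}\|z\|^2.\tag{6}$$

See Appendix C. The bound on $X$ depends neither on $N$ nor on the size of $\mathcal A$.

*2) The Upper Bound:* Applying (6) to the posterior means gives the following.

*Theorem 2:* Let $\Gamma$ be any $\kappa$-class and $\pi\in\Gamma$. Let $\lambda_1\ge\dots\ge\lambda_K$ be the eigenvalues of $\Sigma_\pi$, and put $\lambda_{K+1}=0$. For $1\le k\le K$,
$$\mathsf E_\pi\|\hat\theta^*-\theta\|^2\le(1+\kappa)\operatorname{tr}\Sigma_\pi+\omega\big(20\lambda_1\sqrt{kN}+\lambda_{k+1}N\big).\tag{7}$$
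Consequently,
$$\mathcal I(\hat\theta^*)\le1+\kappa+21\,\omega\,\Psi(K,N).$$
If the noise is known, both bounds also hold with $N$ replaced by $K$.

See Appendix D.

*3) Two Löwner Intervals Attain the Bound:* The extremal class can be taken to be of the simplest kind beyond that of [13].

*Theorem 3:* There are $c>0$ and $N_0$, depending only on $\kappa$, with the following property. For all $K\ge2$ and $N\ge N_0$, there exist a matrix $C$ and a $\kappa$-class
$$\Gamma=\{(R,V):R_{\min}\preceq R\preceq R_{\max},\ V_{\min}\preceq V\preceq V_{\max}\}$$
such that, for every $\pi\in\Gamma$,
$$\mathsf E_\pi\|\hat\theta^*-\theta\|^2\ge c\,\Psi(K,N)\operatorname{tr}R_{\max}.$$

See Appendix E. Since $\operatorname{tr}\Sigma_\pi\le\operatorname{tr}R_{\max}$ and $\mathcal I\ge1$, Theorems 2 and 3 give
$$\sup_{C,\Gamma}\mathcal I(\hat\theta^*)\asymp\min\{\sqrt{KN},N^{2/3}\}\qquad(K\ge2,\ N\ge1).\tag{8}$$

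*Remarks:*

- The rule $\hat\theta=0$ has MSE at most $\operatorname{tr}R_{\max}$. In Theorem 3, $\hat\theta^*$ is therefore worse than discarding the data by a factor of order $\Psi$, whichever member of $\Gamma$ is true. For $K=2$ this order is already $\sqrt N$.
- The classical $\Gamma$-minimax risk lies between $\max_\pi\operatorname{tr}\Sigma_\pi$ and $\max_\pi\operatorname{tr}R$. Hence (8) is also the worst-case ratio of the maximal MSE of $\hat\theta^*$ to the classical $\Gamma$-minimax risk.
- These are worst-case statements. Taking $k=K$ in (7) shows that the inflation is bounded if the posterior covariances have bounded condition number and either $N\lesssim K$ or the noise is known.

## III. Approximate Γ-Minimax Solutions

A natural remedy is to give up some conditional optimality in exchange for a smaller MSE. Call a measurable rule *$L$-minimax* if $g(\hat\theta(y))\le Lg^*$ for every $y$.

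In this section the noise is known, so each class is a subset of a Löwner interval of priors of the kind considered in [13]. Define
$$\Pi(K,L)=\sup_{N,C,\Gamma}\ \inf_{\hat\theta\ L\text{-minimax}}\mathcal I(\hat\theta),$$
where $\Gamma$ runs over $\kappa$-classes with known noise. The rule may be tailored to $C$ and $\Gamma$.

*Theorem 4:*

1. Let $L_0<4/3$. For $1\le L\le L_0$, with constants depending on $\kappa$ and $L_0$,
$$\Pi(K,L)\asymp\min\Big\{K^{2/3},\sqrt{K/(L-1)}\Big\}.$$
In particular, $\Pi(K,1)\asymp K^{2/3}$.
2. For $L>4/3$, $\Pi(K,L)\lesssim K^{1/3}$, with a constant depending on $\kappa$ and $L$.
3. For $1\le L<4$, $\Pi(K,L)\gtrsim K^{c_0(4-L)^2}$. Here $c_0>0$ is absolute, and the implied constant depends on $\kappa$ and $L$.
4. For $L\ge4$, $\Pi(K,L)\le1+\omega$.

Thus $\sup_K\Pi(K,L)<\infty$ if and only if $L\ge4$. The lower bounds remain true if $\Gamma$ is required to be convex.

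See Appendix G. The upper bounds use a simple switching rule. Fix any $\pi_0\in\Gamma$ and put
$$\hat\theta_L=\begin{cases}\mu_{\pi_0},&g(\mu_{\pi_0})\le Lg^*,\\ \hat\theta^*,&\text{otherwise.}\end{cases}\tag{9}$$

For the lower bounds, we turn a family of matrices into a class of priors.

*Lemma 3:* Let $\mathcal A$ be a compact set of $m\times N$ matrices with $AA^T\preceq B$, where $B\succ0$. Let $K\ge m+N$ and $\tau=(1+2\delta^{-2})\operatorname{tr}B$. There is a model (1), with known noise and a convex $\kappa$-class, such that:

1. under every member, $\operatorname{tr}R=\tau$ and $z=y/\sqrt2$ is standard normal;
2. the vector $a$ formed by the first $m$ coordinates of any $L$-minimax rule satisfies
$$\varphi(a)\le L(\min\varphi+\tau),\qquad\text{where }\varphi(a)=\max_{A\in\mathcal A}\|a-Az\|^2.\tag{10}$$

See Appendix F.

*Remark:* Our examples use rank-deficient matrices $C$, whereas [13] assumes full column rank. When $N\ge K$ this makes no difference, and in Theorem 4 one can first append pure-noise observations. Indeed, each lower bound shows that $g(a)>Lg^*$ for all $a$ in a ball about 0 and all $y$ in a compact set of probability bounded below. By continuity and compactness, this persists under sufficiently small perturbations of $C$.

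## IV. Conclusion

With covariances known up to a constant factor, the conditional $\Gamma$-minimax estimator has MSE comparable to the Bayes risk for a scalar parameter, and for one Löwner interval of priors with known noise. For $K\ge2$ in general, it can lose a factor of order $\min\{\sqrt{KN},N^{2/3}\}$ and no more. For known noise, the smallest relaxation of conditional optimality that always permits bounded inflation is the factor 4, which any single posterior mean achieves. We have not determined the exact order of $\Pi(K,L)$ for $4/3\le L<4$, or the sharp dependence on $\kappa$.

## Appendix A: Proof of Lemma 1

The function $g(a)-\|a\|^2$ is a maximum of affine functions and hence convex. This gives uniqueness of $\hat\theta^*$ and part 1.

For part 2,
$$\|\mu_\pi-\mu_{\pi'}\|^2+\operatorname{tr}\Sigma_{\pi'}\le2\|\mu_\pi-\hat\theta^*\|^2+2\big(\|\mu_{\pi'}-\hat\theta^*\|^2+\operatorname{tr}\Sigma_{\pi'}\big)\le4g^*.$$

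For part 3, (2) gives $\Sigma_{\pi'}^{-1}\succeq\kappa^{-1}\Sigma_\pi^{-1}$. Put $\Lambda=\operatorname{diag}(R,V)$, define $\Lambda'$ likewise, and let $Z^T=[\,I\ \ {-C^T}\,]$. Then
$$\Sigma_{\pi'}^{-1}=Z^T\Lambda'^{-1}Z,\qquad \theta-\mu_{\pi'}=\Sigma_{\pi'}Z^T\Lambda'^{-1}\binom{\theta}{n}.$$
The spectrum of $\Lambda^{1/2}\Lambda'^{-1}\Lambda^{1/2}$ lies in $[\kappa^{-1},\kappa]$. On this interval $t^2\le2\beta t-1$, where $\beta=(\kappa+\kappa^{-1})/2$. Hence $\Lambda'^{-1}\Lambda\Lambda'^{-1}\preceq2\beta\Lambda'^{-1}-\Lambda^{-1}$, and
$$\operatorname{Cov}_\pi(\theta-\mu_{\pi'})\preceq2\beta\Sigma_{\pi'}-\Sigma_{\pi'}\Sigma_\pi^{-1}\Sigma_{\pi'}\preceq\beta^2\Sigma_\pi .$$
The last step is $(\beta\Sigma_\pi-\Sigma_{\pi'})\Sigma_\pi^{-1}(\beta\Sigma_\pi-\Sigma_{\pi'})\succeq0$. The left side equals $\Sigma_\pi+\operatorname{Cov}_\pi(\mu_{\pi'}-\mu_\pi)$, and $\beta^2-1=\omega$. ∎

## Appendix B: Proof of Theorem 1

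*Part 1.* Fix the true member $\pi$ and write $y$ as a linear image of a standard normal vector $z$. By Lemma 1, $m_{\pi'}=\mu_{\pi'}-\mu_\pi$ is a linear functional of $z$ with norm at most $\sigma=\sqrt{\omega\Sigma_\pi}$. The number $a(z)=\hat\theta^*-\mu_\pi$ is the unique minimizer of $\max\{F_+,F_-\}$, where
$$F_\pm(a)=\max_{\pi'}\big\{(\pm(a-m_{\pi'}))_+^2+\Sigma_{\pi'}\big\}.$$

The function $F_+$ is nondecreasing and $F_-$ is nonincreasing. Their difference is continuous and runs from $-\infty$ to $\infty$. Each of its zeros minimizes $\max\{F_+,F_-\}$, so $a(z)$ is its only zero.

If every $m_{\pi'}$ changes by at most $s$, the new difference is nonnegative at $a(z)+s$ and nonpositive at $a(z)-s$. Thus $a(\cdot)$ is $\sigma$-Lipschitz. It is also odd, so it has mean zero. The Gaussian Poincaré inequality $\operatorname{Var}f\le\mathsf E\|\nabla f\|^2$ [4] gives $\mathsf Ea(z)^2\le\sigma^2$. Now use (4).

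*Part 2.* Here $\Sigma_\pi$ fills an interval $[\Sigma_{\min},\Sigma_{\max}]$, and $\mu_\pi=\Sigma_\pi\eta$ with $\eta=C^TV^{-1}y$. Let $\Sigma_c$ be the midpoint, $\mu_c=\Sigma_c\eta$, and $\rho=\max_\Sigma\|(\Sigma-\Sigma_c)\eta\|$. Averaging the posterior risks at a maximizing $\Sigma$ and at $2\Sigma_c-\Sigma$ gives
$$g(a)\ge\|a-\mu_c\|^2+\rho^2+\operatorname{tr}\Sigma_c .$$
Together with Lemma 1, this yields
$$\rho^2+\operatorname{tr}\Sigma_{\max}\ge g(\mu_c)\ge2\|\hat\theta^*-\mu_c\|^2+\rho^2+\operatorname{tr}\Sigma_c .$$
Therefore
$$\|\hat\theta^*-\mu_c\|^2\le\tfrac14\operatorname{tr}(\Sigma_{\max}-\Sigma_{\min})\le\tfrac14(\kappa-1)\operatorname{tr}\Sigma_\pi .$$
Since $\mu_c$ is the posterior mean of a member of $\Gamma$, we have $\mathsf E_\pi\|\mu_c-\mu_\pi\|^2\le\omega\operatorname{tr}\Sigma_\pi$. Minkowski's inequality and (4) finish the proof. ∎

## Appendix C: Proof of Lemma 2

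We use two published results.

- *Yao–Yao partition* ([8, Theorem 3 and Proposition 4]). Let a probability measure on $\mathbb R^k$ be symmetric about 0 and vanish on every affine hyperplane. Then there are $2^k$ closed convex cones with apex 0, each of measure $2^{-k}$, such that every closed half-space containing 0 contains one of them.
- *Maurey's inequality* [12]. If $G$ is a standard normal vector and $\mathcal E$ is a Borel set, then $\mathsf E\exp(\operatorname{dist}(G,\mathcal E)^2/4)\le1/\Pr(G\in\mathcal E)$.

Put $\sigma=\sqrt{b_1}$. Every $A\in\mathcal A$ has norm at most $\sigma$, so $\rho$ is $\sigma$-Lipschitz in $z$.

When the first coordinate of $z$ is nonnegative, let $p(z)$ be the lexicographically smallest point of $\mathcal M(z)$ with norm $\rho(z)$. Otherwise put $p(z)=-p(-z)$. Since $\mathcal M(-z)=-\mathcal M(z)$, this is a Borel choice of a farthest point, and it is odd almost everywhere.

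Let $\xi$ be an independent standard normal vector in the range of $P$, and let $s>0$. The law of $Pp(z)+s\xi$ is symmetric and has a density on that range. Let $\mathcal K_1,\dots,\mathcal K_{2^k}$ be its Yao–Yao cones, and define
$$\mathcal E_i=\{(z,\xi):Pp(z)+s\xi\in\mathcal K_i\},\qquad D=s+\max_i\operatorname{dist}((z,\xi),\mathcal E_i).$$
Each $\mathcal E_i$ has probability $2^{-k}$. The inequalities of Jensen and Maurey give
$$\mathsf E(D-s)^2\le4\ln(2^k\cdot2^k)<6k .$$
Put
$$\tilde X(z,\xi)=2\sigma D+2s(\|\xi\|+D),\qquad X(z)=\mathsf E_\xi\tilde X(z,\xi).$$
Since $2\sqrt6<5$, we can fix $s$ so small that $\mathsf EX^2\le25\sigma^2k$.

Now fix $z$ and $a$. Choose $\xi$ with $\tilde X(z,\xi)\le X(z)$, and choose $i$ such that $v^Ta\le0$ for all $v\in\mathcal K_i$. Take $(z',\xi')\in\mathcal E_i$ within distance $D$ of $(z,\xi)$. Write $p(z')=Az'$ with $A\in\mathcal A$, and set $x=Az$. Then
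$$\|x\|\ge\rho(z')-\sigma D\ge\rho(z)-2\sigma D\ge\rho(z)-X .$$
The vector $v=Pp(z')+s\xi'$ lies in $\mathcal K_i$, so $\|v-Pa\|\ge\|v\|$. Also,
$$\|v-Px\|\le\sigma D+s(\|\xi\|+D)\le X/2 .$$
Hence $\|P(x-a)\|\ge\|v\|-X/2\ge\|Px\|-X$. This proves (5).

For (6), let $a$ attain $r$. Then $\|Px\|\le r+X$, and $AA^T\preceq B$ gives $\|(I-P)x\|^2\le b_{k+1}\|z\|^2$. If $\rho\ge X$, it follows that
$$(\rho-X)^2\le(r+X)^2+b_{k+1}\|z\|^2,$$
which implies (6) because $r\le\rho$. If $\rho<X$, then (6) is immediate. ∎

## Appendix D: Proof of Theorem 2

We set up the reduction in a form that will also serve for Theorem 4. Fix the true member $\pi$ and a reference member $\pi_0$. Under $\pi$, write
$$\mu_{\pi'}-\mu_{\pi_0}=A_{\pi'}z,\qquad z\sim\mathcal N(0,I_N).$$
If the noise is known, all posterior means are linear in the $K$-vector $C^TV^{-1}y$, so we may take $z\in\mathbb R^K$ instead.

By Lemma 1 and Minkowski's inequality, $A_{\pi'}A_{\pi'}^T\preceq B$ with $B=4\omega\Sigma_\pi$. When $\pi_0=\pi$, we may take $B=\omega\Sigma_\pi$. For this family of matrices,
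$$\rho^2\le g(\mu_{\pi_0})\le\rho^2+\kappa\operatorname{tr}\Sigma_\pi,\qquad g^*\ge r^2.\tag{11}$$
Put $\Delta=g(\mu_{\pi_0})-g^*$. Lemma 1 and (6) give
$$\|\hat\theta^*-\mu_{\pi_0}\|^2\le\Delta\le4X\rho+b_{k+1}\|z\|^2+\kappa\operatorname{tr}\Sigma_\pi.\tag{12}$$

Take $\pi_0=\pi$. Since $\mathsf E\rho^2\le b_1N$, the Cauchy–Schwarz inequality gives $\mathsf E[4X\rho]\le20b_1\sqrt{kN}$. With (4), this proves (7).

Finally, $\lambda_j\le\operatorname{tr}\Sigma_\pi/j$. The bound on $\mathcal I$ follows by taking $k=K$ if $K\le N^{1/3}$, and $k=\lfloor N^{1/3}\rfloor$ otherwise. ∎

## Appendix E: Proof of Theorem 3

All our lower bounds end with the same observation. Since $\|\hat\theta-\theta\|^2\ge\frac12\|\hat\theta\|^2-\|\theta\|^2$,
$$\Pr{}_\pi(\|\hat\theta\|\ge H)\ge\tfrac12\quad\Longrightarrow\quad\mathsf E_\pi\|\hat\theta-\theta\|^2\ge\tfrac14H^2-\operatorname{tr}R.\tag{13}$$

*1) The model.* Put
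$$d=\min\{K-1,\lfloor N^{1/3}\rfloor\},\qquad p=\tfrac14\delta^2\sqrt{d/N}.$$
Then $p\le pd\le1/64$ and $\sqrt{dN}\ge\Psi/\sqrt2$.

Let $x=(x_0,x_1)\in\mathbb R\times\mathbb R^d$ be centered normal with precision matrix $J$, and let the noise have precision matrix $W$. Let $J$ and $W$ range separately over all symmetric matrices between $(1-\delta)I$ and $(1+\delta)I$. Set
$$\theta=(x_0,\sqrt p\,x_1,\theta_2),\qquad y=(y_1,y_2)=(x_1,0)+n .$$
The remaining $K-d-1$ coordinates $\theta_2$ are independent of $(x,n)$ and have a known, sufficiently small covariance. This is a $\kappa$-class of the stated form, with $\operatorname{tr}R_{\max}\le2$.

*2) Typical data.* Write $v=\|y_1\|$, $w=\|y_2\|$, and $e=y_1/v$. Consider the event
$$\sqrt d/4\le v\le8\sqrt d,\qquad \sqrt N/2\le w\le2\sqrt N.\tag{14}$$
Under every member, $\operatorname{Cov}(y_1)$ lies between $\frac85I$ and $\frac83I$. The bounds of Chernoff and Markov give
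$$\Pr(v<\sqrt d/4)\le\Pr(\chi_d^2<d/25)\le\tfrac13,\qquad\Pr(v>8\sqrt d)\le\tfrac1{24}.$$
The covariance of $y_2$ lies between $\frac45I$ and $\frac43I$, so the condition on $w$ holds with probability tending to 1, uniformly in $K$ and $\pi$.

For large $N$, the event (14) therefore has probability at least $1/2$ and implies $v\le\delta^2w/4$. Fix $y$ in this event.

*3) The set of posterior means.* A vector $m=(m_0,m_1)$ is the posterior mean of $x$ exactly when
$$Jm=\big(0,\ [W(y_1-m_1,y_2)]_1\big),$$
where $[\cdot]_1$ denotes the first $d$ coordinates.

As $E$ runs over the symmetric matrices of norm at most $\delta$, the vector $Eu$ fills the ball of radius $\delta\|u\|$, as multiples of reflections show. Apply this to $J-I$ and to $W-I$. It follows that $m$ is a possible posterior mean if and only if $q(m):=\delta^2\|m\|^2-m_0^2\ge0$ and
$$\|2m_1-y_1\|\le\sqrt{q(m)}+\delta\sqrt{\|y_1-m_1\|^2+w^2}.\tag{15}$$
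Call this set $\mathcal F$. It is invariant under $m_0\mapsto-m_0$.

For $m\in\mathcal F$, put $s=\|m_1\|$. We have $|m_0|\le s$ and $q(m)\le\delta^2s^2$. Thus (15) gives $2s-v\le\delta s+\delta(v+s+w)$, and so
$$s\le v+w/6\le w/4 .$$

The corresponding posterior mean of $\theta$ is $\mu(m)=(m_0,\sqrt p\,m_1,0)$. Put $Q(m)=\|\mu(m)\|^2$ and $\rho^2=\max_{\mathcal F}Q$. The point $(\delta^2w/2,\ \delta we/2)$ belongs to $\mathcal F$, so $\rho\ge\delta^2w/2$.

*4) Distant points favor the direction $e$.* Let $m\in\mathcal F$ satisfy $Q(m)\ge\rho^2/2$. Since $Q(m)\le2s^2$, we have $s\ge\delta^2w/4\ge v$. Put $\chi=e^Tm_1/s$.

Replace $m_1$ by $se$. This preserves $q$ and $Q$. Comparing squares shows that the left side of (15) falls by at least
$$\frac{4sv(1-\chi)}{4s}=v(1-\chi),$$
while the right side falls by at most
$$\delta\,\frac{2sv(1-\chi)}{2w}\le\frac{v(1-\chi)}{16}.$$

Next multiply the new point by $1+t$, where $t=v(1-\chi)/w$. This does not decrease $q$, and it uses up at most $(2+\delta)ts\le\frac9{16}v(1-\chi)$ of the slack in (15). The resulting point is therefore in $\mathcal F$. Hence $(1+t)^2Q(m)\le\rho^2$, and
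$$Q(m)\le\rho^2-2tQ(m)\le\rho^2-t\rho^2\le\rho^2-\tfrac14\delta^4vw(1-\chi).\tag{16}$$

*5) A better center.* Let $\alpha=\sqrt p\,\delta^2w/4$ and $a'=(0,\alpha e,0)$. For $m$ as in step 4, we have $\alpha\le\sqrt p\,s$, so
$$\|\mu(m)-a'\|^2=Q(m)-2\alpha\sqrt p\,s\chi+\alpha^2\le Q(m)+2\alpha\sqrt p\,s(1-\chi)-\alpha^2 .$$
By (14), $p\le2\delta^2v/w$, and therefore
$$2\alpha\sqrt p\,s\le p\delta^2w^2/8\le\delta^4vw/4 .$$
Now (16) gives $\|\mu(m)-a'\|^2\le\rho^2-\alpha^2$.

If instead $Q(m)<\rho^2/2$, the same bound follows from $\|\mu(m)-a'\|\le\rho/\sqrt2+\alpha$ and $\alpha\le\rho/16$. Consequently,
$$g^*\le\rho^2-\alpha^2+2.\tag{17}$$

*6) The minimizer is far from 0.* Given any $a$, choose a maximizer $m$ of $Q$ for which $m_0$ times the first coordinate of $a$ is nonpositive. Since $s\le w/4$,
$$g(a)\ge\|a-\mu(m)\|^2\ge\rho^2-\tfrac12\sqrt p\,w\|a\| .$$
For large $N$ we have $\alpha^2\ge4$, because $pw^2\ge\delta^2\sqrt{dN}/16$. Comparison with (17) then yields
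$$\|\hat\theta^*\|^2\ge\frac{\alpha^4}{pw^2}=\frac{\delta^8pw^2}{256}\ge2^{-12}\delta^{10}\sqrt{dN}.$$
Apply (13), using $\operatorname{tr}R_{\max}\le2$ and enlarging $N_0$ if necessary. ∎

## Appendix F: Proof of Lemma 3

For $A\in\operatorname{conv}\mathcal A$, put $U=B^{-1/2}A$, so that $\|U\|\le1$. Let $(x,x')\in\mathbb R^m\times\mathbb R^N$ be centered normal with covariance
$$\begin{bmatrix}I&\delta U\\ \delta U^T&I\end{bmatrix}.$$
Its spectrum lies in $[1-\delta,1+\delta]$. Let $x''\in\mathbb R^{K-m-N}$ and $n\in\mathbb R^N$ be further independent standard normal vectors. Set
$$\theta=\big(\sqrt2\,\delta^{-1}B^{1/2}x,\ sx',\ sx''\big),\qquad y=x'+n,\qquad s^2=\frac{\operatorname{tr}B}{K-m}.$$
These priors form a convex $\kappa$-class with $\operatorname{tr}R=\tau$ and $y\sim\mathcal N(0,2I)$.

The posterior mean of $\theta$ is $(Az,\ sy/2,\ 0)$, and $0\le\operatorname{tr}\Sigma_\pi\le\tau$. Passing to the convex hull does not change $\varphi$. Hence $\varphi(a)\le g(\hat\theta)$ and $g^*\le\min\varphi+\tau$, which gives (10). ∎

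## Appendix G: Proof of Theorem 4

Part 4 follows from Lemma 1. For bounded $K$, the other parts follow from $\Pi\ge1$ and Theorem 2, so we assume that $K$ is large.

For the upper bounds we use Appendix D with $z\in\mathbb R^K$ and $B=4\omega\Sigma_\pi$. Let $\mathcal S$ be the event $g(\mu_{\pi_0})>Lg^*$. The rule (9) is $L$-minimax and satisfies $\|\hat\theta_L-\mu_{\pi_0}\|^2\le\Delta\mathbf 1_{\mathcal S}$. By (4) and Lemma 1,
$$\mathsf E_\pi\|\hat\theta_L-\theta\|^2\le(1+2\omega)\operatorname{tr}\Sigma_\pi+2\,\mathsf E_\pi[\Delta\mathbf 1_{\mathcal S}].\tag{18}$$

For the lower bounds we use the following consequence of the Cauchy–Schwarz inequality. If $A$ has row blocks $A_1,\dots,A_k$, then
$$AA^T\preceq k\operatorname{diag}\big(\|A_1\|^2I,\dots,\|A_k\|^2I\big).\tag{19}$$

*1) Upper bound in part 1.* Put $\varepsilon=L-1$. If $\varepsilon<K^{-1/3}$, use $\hat\theta^*$ and Theorem 2.

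Otherwise, on $\mathcal S$ we have $\Delta>\varepsilon g^*$, so $\rho^2\le g^*+\Delta\le2\Delta/\varepsilon$. Hence $4X\rho\le\Delta/2+16X^2/\varepsilon$, and (12) gives
$$\Delta\mathbf 1_{\mathcal S}\le32X^2/\varepsilon+2b_{k+1}\|z\|^2+2\kappa\operatorname{tr}\Sigma_\pi .$$
The expectation is $\lesssim(k/\varepsilon+K/k)\operatorname{tr}\Sigma_\pi$. Take $k=\lceil\sqrt{\varepsilon K}\rceil$ and apply (18).

*2) Lower bound in part 1.* Put
$$d_2=\lfloor K/4\rfloor,\qquad u=\min\big\{1,\max\{4\varepsilon,d_2^{-1/3}\}\big\},\qquad d_1=\lceil\sqrt{ud_2}\rceil .$$
Then $d_2^{1/3}\le d_1\le d_2$, and
$$9\varepsilon/u\le\gamma:=\max\{9/4,\ 9(L_0-1)\}<3 .$$

Split $z=(z_1,z_2)$ with $z_i\in\mathbb R^{d_i}$, and let $e_i=z_i/\sqrt{d_i}$. For unit vectors $w_i\in\mathbb R^{d_i}$, put $c_i=w_i^Te_i$ and define
$$Az=\Big(\sqrt{2u}\,c_1+\sqrt{2/u}\,c_2,\ \ 2c_2w_1\Big)\in\mathbb R^{1+d_1}.$$
Let $\mathcal A$ consist of these matrices for all $w_1,w_2$. By (19), they admit a bound $B$ with
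$$\operatorname{tr}B=\frac{4u}{d_1}+\frac4{ud_2}+\frac{8d_1}{d_2}\le24\sqrt{u/d_2},$$
where we used $u^3d_2\ge1$. Lemma 3 applies because $1+2d_1+d_2\le K$, and it gives $\tau\lesssim\sqrt{u/d_2}$.

At $a'=(0,e_1)$ the cross terms cancel:
$$\|Az-a'\|^2=2uc_1^2+(2/u+4)c_2^2+\|e_1\|^2\le U,$$
where
$$U=(2u+1)\|e_1\|^2+(2/u+4)\|e_2\|^2\le\frac9u\max_i\|e_i\|^2 .$$
Thus $\min\varphi\le U$.

Taking $w_i=\pm e_i/\|e_i\|$ with a common sign gives two points of the form $(\pm x_0,\ 2\|e_2\|e_1/\|e_1\|)$. Both are at squared distance exactly $U$ from $a'$, so
$$x_0^2+(2\|e_2\|-\|e_1\|)^2=U .$$
These points also show that $\varphi(a)\ge x_0^2+(2\|e_2\|-\|a\|)_+^2$ for every $a$. Hence (10) implies
$$(2\|e_2\|-\|a\|)_+^2\le(2\|e_2\|-\|e_1\|)^2+\gamma\max_i\|e_i\|^2+L\tau .$$

As $K\to\infty$, we have $\tau\to0$ and $\|e_i\|\to1$ in probability, uniformly in $L\le L_0$. So, with probability at least $1/2$,
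$$\|a\|\ge\tfrac12\big(2-\sqrt{1+\gamma}\big)>0 .$$
By (13), every $L$-minimax rule has
$$\mathcal I\gtrsim1/\tau\gtrsim\sqrt{d_2/u}\gtrsim\min\{K^{2/3},\sqrt{K/\varepsilon}\}.$$

*3) Part 2.* Let $k=\lceil K^{1/3}\rceil$ and $m=\lceil K^{2/3}\rceil$. Let $P$ project onto eigenvectors $1,\dots,k$ of $B$, and let $P'$ project onto eigenvectors $k+1,\dots,m$. Put $h(u)=\max_{x\in\mathcal M(z)}u^Tx$.

For a unit vector $u$ in the range of $P'$, the difference $h(u)-h(-u)$ is odd in $z$ and $2\sqrt{b_{k+1}}$-Lipschitz. By Gaussian concentration [4], it is centered and sub-Gaussian with variance factor $4b_{k+1}$.

For $\nu\in(0,1/2)$, take a $\nu$-net of these unit vectors with at most $(3/\nu)^m$ points. Let $Y$ be the maximum of $|h(u)-h(-u)|$ over the net. A union bound gives
$$\mathsf EY^2\lesssim b_{k+1}\,m\ln(3/\nu).$$
Since $h$ is $\rho$-Lipschitz in $u$, every unit vector in the range of $P'$ satisfies $h(-u)\ge h(u)-Y-2\nu\rho$.

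Let $a$ attain $r$, and take $x$ from (5). Write $P'x=tu$, with $t\ge0$ and $u$ a unit vector in the range of $P'$. Put $\alpha=u^Ta$. Since $r\ge\alpha+h(-u)$ and $h(u)\ge t$,
$$t+\alpha\le r+Y+2\nu\rho .$$
From $\|x-a\|\le r$ and (5), we also have
$$\|Px\|^2+(t-\alpha)^2\le(r+X)^2 .$$

For $t\ge0$, the inequality $t^2\le(t-\alpha)^2+\frac13(t+\alpha)_+^2$ holds. It is immediate if $\alpha<0$, and otherwise it reduces to $(t-2\alpha)^2\ge0$. Therefore
$$\|x\|^2\le(r+X)^2+\tfrac13(r+Y+2\nu\rho)^2+b_{m+1}\|z\|^2 .$$
The triangle inequality and $\|x\|\ge\rho-X$ now give
$$(1-2\nu)\rho\le\frac2{\sqrt3}\,r+T,\qquad T=2X+Y+\sqrt{b_{m+1}}\,\|z\| .$$
Using $b_j\le\operatorname{tr}B/j$, we obtain $\mathsf ET^2\lesssim K^{1/3}\ln(3/\nu)\operatorname{tr}\Sigma_\pi$.

On $\mathcal S$, (11) gives $r\le(\rho+\sqrt{\kappa\operatorname{tr}\Sigma_\pi})/\sqrt L$. Since $L>4/3$, we can choose $\nu$ with $1-2\nu>2/\sqrt{3L}$. Rearranging then bounds $\rho$ by a constant times $T+\sqrt{\operatorname{tr}\Sigma_\pi}$. By (11),
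$$\Delta\mathbf 1_{\mathcal S}\lesssim T^2+\operatorname{tr}\Sigma_\pi,$$
with a constant depending on $\kappa$ and $L$. Apply (18).

*4) Part 3.* We construct a set of posterior means that typically lies in a ball of radius about $\sqrt k/2$, yet contains a point of norm about $\sqrt k$. Put
$$k=\Big\lceil\Big(\frac{176}{4-L}\Big)^2\Big\rceil,\qquad\lambda=k^{-1/2},\qquad M=\big\lfloor(K/4)^{1/(k+1)}\big\rfloor\ge2 .$$

Split $z=(z_0,\dots,z_k)$ into blocks of dimensions $d_j=M^{k+1-j}$, and let $e_j=z_j/\sqrt{d_j}$. For unit vectors $w_j\in\mathbb R^{d_j}$, put $c_j=w_j^Te_j$ and define
$$\ell_0=0,\qquad \ell_{j+1}=(1-\lambda)\ell_j+\lambda c_j,\qquad Az=(\ell_1w_1,\dots,\ell_kw_k).$$
Let $\mathcal A$ consist of these matrices for all $w_0,\dots,w_k$.

Each $\ell_j$ is a combination of $c_0,\dots,c_{j-1}$ with nonnegative weights of sum at most 1. As a linear functional of $z$, it thus has norm at most $d_{j-1}^{-1/2}$. By (19), there is a bound $B$ with
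$$\operatorname{tr}B=k\sum_{j=1}^k\frac{d_j}{d_{j-1}}=\frac{k^2}M .$$
The numbers of rows and columns add up to at most $4M^{k+1}\le K$. So Lemma 3 applies, with $\tau\lesssim k^2/M$.

For large $K$ we have $\tau\le1$, and with probability at least $1/2$,
$$\big|\|e_j\|^2-1\big|\le1/k\qquad(0\le j\le k).$$
Work on this event. Choosing $w_j=e_j/\|e_j\|$ gives
$$\varphi(0)\ge\Big(1-\frac1k\Big)\sum_{j=1}^k\big(1-(1-\lambda)^j\big)^2\ge\Big(1-\frac1k\Big)\Big(k-\frac2\lambda\Big)\ge k-3\sqrt k .$$

For arbitrary $w_j$, sum the identity
$$\ell_{j+1}^2-\ell_j^2=2\lambda\ell_j(c_j-\ell_j)+\lambda^2(c_j-\ell_j)^2$$
over $0\le j\le k$. Since $\ell_{k+1}^2\ge0$ and $c_j^2,\ell_j^2\le1+1/k$, we get
$$\sum_{j=1}^k(\ell_j^2-\ell_jc_j)\le\frac\lambda2\sum_{j=0}^k(c_j-\ell_j)^2\le8\sqrt k .$$
At $a'=\frac12(e_1,\dots,e_k)$, it follows that
$$\|Az-a'\|^2=\sum_{j=1}^k\Big(\ell_j^2-\ell_jc_j+\tfrac14\|e_j\|^2\Big)\le\frac k4+9\sqrt k .$$
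Hence $\min\varphi\le k/4+9\sqrt k$.

The function $\sqrt\varphi$ is 1-Lipschitz. By (10), every $L$-minimax rule therefore satisfies
$$\|a\|\ge\sqrt{k-3\sqrt k}-\sqrt{L\Big(\frac k4+9\sqrt k+1\Big)}\ge\Big(1-\frac{\sqrt L}2\Big)\sqrt k-21\ge1,$$
where the last step uses $1-\sqrt L/2\ge(4-L)/8$. For large $K$, (13) now gives
$$\mathcal I\gtrsim1/\tau\gtrsim M/k^2\gtrsim K^{1/(k+1)}/k^2 .$$
Finally, $1/(k+1)\ge c_0(4-L)^2$ for an absolute constant $c_0>0$. ∎
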